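# Online Approximation Schemes for Bin Covering and Bin Packing against Bounded-Space Optima

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bin covering, items with integer sizes less than $B$ must be grouped into as many bins of total size at least $B$ as possible. Online algorithms can be nearly optimal on random lists, but in general they can guarantee only half the optimum. We show that randomness can be replaced by a much weaker condition: that some good solution keeps few bins open at a time. Let $OPT_K(L)$ be the best value of an offline solution with at most $K$ bins open at once, and let $b$ be the number of bits in $B$. We give (1) for each fixed $\epsilon>0$, a deterministic polynomial-time online algorithm, with no limit on its own open bins, that covers at least $(1-\epsilon)OPT_K(L)-Kb^{c(\epsilon)}$ bins for every list $L$ and every $K$, (2) the corresponding algorithm for bin packing, and (3) a proof that in both problems the exponent $c(\epsilon)$ must tend to infinity as $\epsilon\to0$. Earlier guarantees of a comparable kind had errors polynomial in $B$ rather than in $b$. It follows that for fixed $K\ge2$, online algorithms can come arbitrarily close to $OPT_K$ when sizes have $OPT^{o(1)}$ bits, and cannot when they have $OPT^{\gamma}$ bits for any fixed $\gamma>0$.

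## 1 Introduction

An instance of *bin covering* consists of an integer $B\ge2$ and a list $L$ of $n$ items with sizes in $\{1,\dots,B-1\}$. A solution is a family of disjoint sets of items, each of total size at least $B$, and the goal is to have as many sets as possible. An *online* algorithm must put each item into a bin, permanently, before it sees the next. A packing line that weighs fish one by one and drops them into boxes of guaranteed minimum weight has to solve this problem.

Let $A(L)$ be the number of bins covered by algorithm $A$, let $OPT(L)$ be the optimum, and let $s(L)$ be the total size. Offline, Csirik, Johnson and Kenyon [6] gave an asymptotic approximation scheme, which Jansen and Solis-Oba [15] made fully polynomial. Online, Next Fit covers about half the optimal number of bins [1], and no better ratio holds for unrestricted sizes [8].

The second half of [6] looks for *robust* online algorithms, which keep a worst-case guarantee and are also nearly optimal on typical lists. There "typical" means independent samples from a fixed distribution with fixed $B$. The robust algorithms of [6] are proved asymptotically optimal for perfect-packing distributions, and a separate algorithm with no worst-case guarantee handles all discrete distributions.

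We ask what property of an individual list lets an online algorithm do well. Say that a set in a solution is *open* when some but not all of its items have arrived. Our answer involves two quantities.

Bounded-Space Optimum:

$$OPT_K(L)=\max\{\text{number of sets in a solution that never has more than } K \text{ open}\}$$

Precision:

$$b=\lceil\log_2(B+1)\rceil$$

The solution defining $OPT_K(L)$ is chosen with full knowledge of $L$ and unlimited computation, and $OPT_K(L)=OPT(L)$ for large $K$. (Bounded-space offline optima were used as a benchmark for bin packing in [5].) Since Next Fit has one open bin, for all $K\ge1$ we have

$$OPT(L)\le s(L)/B<2\,OPT_K(L)+1. \tag{1.1}$$

**Theorem 1.1.** *For every fixed $\epsilon\in(0,1)$ there is a deterministic online algorithm $A_\epsilon$, with running time polynomial in $n$ and $b$, such that for all lists $L$ and all $K\ge1$,*

$$A_\epsilon(L)\ge(1-\epsilon)\,OPT_K(L)-K\,b^{c(\epsilon)},\qquad c(\epsilon)=O(\epsilon^{-10}).$$

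The algorithm is not told $K$, and its own number of open bins is not restricted. It thus competes with every offline solution that has up to $\epsilon\,OPT(L)/b^{c(\epsilon)}$ bins open. The large exponent makes this a theoretical result.

The main point is the dependence on $B$. The closest earlier work is that of Gupta and Radovanović [13], who prove regret bounds for bin packing on sequences that need not be independent or identically distributed. The Sum-of-Squares algorithm also tolerates certain adversaries [7], and Neely [19] compares online network scheduling with lookahead on arbitrary inputs. Applied to bins, these methods keep a counter for each level, and their errors are polynomial in $B$. They say nothing once $B\ge n$, when no size or level need ever occur twice. Rounding sizes to a coarse grid does not help, since a good solution may fill every bin exactly.

Theorem 1.1 gives both kinds of robustness sought in [6], up to $O(\epsilon)$ and for much larger $B$.

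**Corollary 1.2.** *For every list, $A_\epsilon(L)\ge(1/2-\epsilon)OPT(L)-b^{O(\epsilon^{-10})}$. If the items arrive in uniformly random order, then $E[A_\epsilon(L)]\ge(1-8\epsilon)OPT(L)-b^{O(\epsilon^{-10})}$.*

The second statement covers independent samples from any distribution on $\{1,\dots,B-1\}$. Near-optimal packing and covering algorithms designed for stochastic inputs were already known [2, 3, 6, 12, 20]. Here the stochastic guarantee follows from a bound that holds list by list.

The method also applies to bin packing. Let $PACK_K(L)$ be the least number of bins of capacity $B$ that hold all of $L$ with at most $K$ open at a time.

**Theorem 1.3.** *For every fixed $\epsilon\in(0,1)$ there is a deterministic online bin packing algorithm, with running time polynomial in $n$ and $b$, that for all $L$ and all $K\ge1$ uses at most $(1+\epsilon)PACK_K(L)+Kb^{O(\epsilon^{-10})}$ bins.*

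One might expect an additive term such as $O_\epsilon(Kb)$, because a threshold among $B$ values can be learned with $b$ mistakes [17]. In fact no fixed power of $b$ is enough.

**Theorem 1.4.** *Let $r,M,J$ be positive integers and let $B\ge40\cdot3^{MJ}$. For every randomized online bin covering algorithm $A$ there is a list with $OPT_{2r}(L)=OPT(L)\in[rM^J,2rM^J]$ and*

$$E[A(L)]\le\left(1-\frac{1}{96\cdot2^{J}}\right)OPT(L).$$

*Likewise, for every randomized online bin packing algorithm there is a list with $PACK_{2r}(L)\in[rM^J,2rM^J]$ on which it uses at least $(1+2^{-J}/96)PACK_{2r}(L)$ bins in expectation.*

For small $\epsilon$, take $J=\lfloor\log_2(1/\epsilon)\rfloor-8$ and let $B$ grow. Then for $K\ge 2$ the additive terms in Theorems 1.1 and 1.3 must be $\Omega_\epsilon(Kb^J)$. So their form is right, and the exponent is at least $\log_2(1/\epsilon)-O(1)$.

The theorems together locate a threshold. Fix $K\ge2$. If $b=OPT^{o(1)}$, the additive terms are negligible and the ratio to the bounded-space optimum can be made arbitrarily close to 1. If $b$ may be as large as $OPT^\gamma$ for a fixed $\gamma>0$, then Theorem 1.4 with $J>1/\gamma$ keeps the ratio away from 1.

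Section 2 presents the scheme, and Section 3 proves its main new ingredient, a rule for ordering the items within a bin. Section 4 proves Corollary 1.2 and Theorem 1.3. Section 5 proves the lower bound.

## 2 An Online Approximation Scheme

Think of an item as a step that lifts a bin from a level $h$ to a level $h'$. We cut the list into windows. When a window ends, we compute a *plan* saying what we should have done with its items. It is too late to follow the plan. We can, however, choose steps online so that over a block of many windows, their starting and ending levels are distributed almost as in the plans.

A step that starts at $h$ needs a bin that has already reached $h$. Bins left by earlier blocks will serve, unless the levels through which the plans pass keep rising. We prevent this by choosing the order of the items within each planned bin.

### 2.1 Three ingredients

Assume that $1/\epsilon$ is an integer, at least 8, and put $k=\epsilon^{-2}$. We use the following result of [6, 15]: for fixed $\epsilon$, one can cover at least $(1-\epsilon)OPT-O(\epsilon^{-3})$ bins offline in polynomial time. Let $m_0=O(\epsilon^{-4})$ be a multiple of $1/\epsilon$ for which the additive term here is at most $\epsilon m_0$. Let $m$ be a positive multiple of $m_0$.

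**Plans.** Let

$$G=\{0\}\cup\{\min(B,\lfloor(1+\epsilon)^i\rfloor):i\ge0\}.$$

Then $|G|=O(b/\epsilon)$, and for each integer $z\in[0,B]$ there is a $d\in G$ with $z\le d\le(1+\epsilon)z$.

A *plan* for a set $W$ of items consists of a number $\sigma\in\{1,2,4,\dots,2^b\}$ and a family of *planned bins* that use disjoint sets of items. Each planned bin has

- a *filler* $d\in G$;
- at most $k$ *bricks*, with positive integer *nominal sizes* that are at most their true sizes and sum to $B-d$;
- if $d>0$, a set of *pebbles* whose truncated sizes have a sum between $d+\sigma-1$ and $2(d+\sigma-1)$, where an item of size $x$ has truncated size $\min(x,\sigma)$.

The next lemma adapts the treatment of bricks and pebbles in [6].

**Lemma 2.1.** *If $s(W)<(m+1)B$, one can find in polynomial time a plan with at most $m/\epsilon$ bricks, and with at least $OPT(W)-8\epsilon m$ and at most $m$ planned bins.*

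**Proof.** The offline scheme gives between $OPT(W)-2\epsilon m$ and $m$ covering sets. If there are at most $6\epsilon m$, use the empty plan. Otherwise let $\sigma\ge1$ be the least power of two such that at most $m/\epsilon$ items are larger than $\sigma$. Call these items *big*. The *deficit* of a set is the amount, possibly zero, by which its big items fall short of $B$. Dissolve, in this order,

1. the $4\epsilon m$ sets with the most items larger than $\sigma/2$;
2. the $\epsilon m$ remaining sets with the largest deficits;
3. the remaining sets with more than $k$ big items, of which there are at most $\epsilon m$.

Call an item *free* unless it is a big item of a surviving set. Let $\Delta$ be the total deficit of the surviving sets. We bound the truncated size of three disjoint groups of free items.

The free items of the surviving sets contribute at least $\Delta$. The sets dissolved in step 2 contribute at least $\epsilon\Delta$. Finally, if $\sigma>1$, more than $m/\epsilon$ items exceed $\sigma/2$. At least a $4\epsilon$ fraction of them were unused or were freed in step 1, and these contribute at least $2\sigma m$. Whether or not $\sigma>1$, the total is at least $(1+\epsilon)\Delta+2(\sigma-1)m$.

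For each surviving set, round its deficit up to the nearest $d\in G$. If $d>0$, give the set free items as pebbles until their truncated size reaches $d+\sigma-1$. This uses at most $d+2(\sigma-1)$, so the supply suffices. Its bricks are its big items, with nominal sizes reduced to total $B-d$. Drop any brick whose nominal size becomes zero. ■

**Rotations.** A *stream* is a sequence of nonnegative integer vectors $x=(x_0,\dots,x_{k-1})$, all with the same coordinate sum, which is less than $2^b$. Each vector carries a *block number*. Block numbers are nondecreasing, and at most $\mu$ vectors share one. With indices modulo $k$, put

$$y_{i,l}(x)=x_i+x_{i+1}+\dots+x_{i+l-1},\qquad 1\le l\le k-1.$$

A *staircase* is a sequence of integers $\theta_1\le\theta_2\le\cdots$. It *catches* a value $y$ occurring in block $a$ if $\theta_a\le y<\theta_{a+1}$.

Suppose each vector is given a *color* $i\in\{0,\dots,k-1\}$, meaning that it is to be read cyclically from $x_i$. The *load* of color $i$ is the maximum, over all $l$ and all staircases, of the number of vectors $x$ of color $i$ for which $y_{i,l}(x)$ is caught.

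**Lemma 2.2.** *For all integers $k\ge2$ and $R\ge1$ there is a deterministic online coloring rule, polynomial-time for fixed $k$ and $R$, under which every load after $t$ vectors is at most*

$$t/R+\mu\left(24R\,(18k^2b)^{k^2}\right)^{5R}.$$

The proof is in Section 3.

**Imitation.** Consider the following game. At each step we are shown a finite subset of $[0,1]^\nu$ and must pick a vector $u$ from it. A teacher picks a vector $u^*$ from the same set. The steps are grouped into windows of arbitrary length, and the teacher's picks are revealed only when their window ends. Within a window, the teacher's picks sum to at most $U$ in each coordinate, where $U\ge1$. Let $S$ and $S^*$ be the sums of our picks and of the teacher's.

The next lemma is a form of Blackwell approachability [4], proved with exponential weights [18].

**Lemma 2.3.** *Let $0<\gamma\le1$ and $w\ge64\gamma^{-2}\ln(2\nu)$. We can ensure that after $w$ windows, $|S_j-S^*_j|\le\gamma wU$ for every $j$.*

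**Proof.** Put $\delta=\gamma/2$ and $\eta=\delta/(16U)$. At any moment, with unrevealed picks included in $S^*$, let

$$\alpha_j=e^{\eta(S_j-(1+\delta)S^*_j)},\qquad \beta_j=e^{\eta((1-\delta)S^*_j-S_j)},\qquad \Phi=\sum_j(\alpha_j+\beta_j).$$

We know each exponent to within an interval of length $(1+\delta)\eta U<\delta/8$. So we can compute rationals

$$\tilde\alpha_j\in[e^{\delta/8}\alpha_j,\ e^{3\delta/8}\alpha_j],\qquad \tilde\beta_j\in[e^{-3\delta/8}\beta_j,\ e^{-\delta/8}\beta_j].$$

We pick a $u$ that minimizes $\sum_ju_j(\tilde\alpha_j-\tilde\beta_j)$.

Move along the segment from $(S,S^*)$ to $(S+u,S^*+u^*)$. Each exponent changes by less than $\delta/8$. Hence $\alpha_j\le\tilde\alpha_j\le(1+\delta)\alpha_j$ and $(1-\delta)\beta_j\le\tilde\beta_j\le\beta_j$ throughout. The derivative of $\Phi$ along the segment is

$$\eta\sum_j\Big(u_j(\alpha_j-\beta_j)-u^*_j\big((1+\delta)\alpha_j-(1-\delta)\beta_j\big)\Big)\le\eta\sum_j(u_j-u_j^*)(\tilde\alpha_j-\tilde\beta_j)\le0.$$

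Thus $\Phi\le2\nu$ always, and $|S_j-S_j^*|\le\delta S_j^*+\ln(2\nu)/\eta\le\gamma wU$. ■

### 2.2 The algorithm

We first describe an algorithm $A_{\epsilon,m}$ for a fixed value of $m$.

1. **Windows and blocks.** A window ends as soon as its total size reaches $mB$. A block consists of $w$ consecutive windows, where $w$ is specified in Step 4.

2. **Actions.** Bins carry *nominal levels*. Those with nominal level in $(0,B)$ form the *pool*, and those with nominal level $B$ are *finished*. An item of size $x$ is handled by one of the following actions.

   (a) *Skip.* Put the item in a bin that plays no further part.

   (b) *Move$(h,h')$*, for integers $0\le h<h'\le\min(B,h+x)$. If $h=0$, take a new bin. Otherwise the action is a *request* at $h$: take the pool bin with the smallest nominal level in $[h,B)$. If there is none, the request *fails*, and we take a new bin and mark it *defective*. Add the item and set the bin's nominal level to $h'$.

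   (c) *Pour$(d,\sigma)$*, for $d\in G\setminus\{0\}$ and $\sigma\in\{1,2,4,\dots,2^b\}$. Add the item to a bin kept outside the pool for the pair $(d,\sigma)$. When the truncated sizes in this bin total at least $d$, release it with nominal level $d$ and replace it by a new bin.

3. **Planning.** When a window ends, apply Lemma 2.1 to it. For each planned bin, list the nominal sizes of its bricks and pad with zeros to length $k$. For each $d\in G$, the vectors of all planned bins so far with filler $d$ form a stream with $\mu=wm$. Color this stream by Lemma 2.2 with $R=k^2/\epsilon$.

   Each item of the window now gets a *planned action*. The bricks of a planned bin, in the order given by its color, lift the level from $d$ to $B$ by their nominal sizes, and they get the corresponding moves. Its pebbles get *Pour$(d,\sigma)$*. All other items get *Skip*. Planned actions are recorded but never executed.

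4. **Choosing the actions.** Let $H=O(b^2/\epsilon)$ be the number of pairs $(d,\sigma)$. Represent an action by a vector with $\nu=2B+H$ coordinates. For *Move$(h,h')$* and $1\le\theta\le B$, coordinate $\mathrm{start}(\theta)$ is 1 if $h\ge\theta$, and coordinate $\mathrm{end}(\theta)$ is 1 if $h'\ge\theta$. For *Pour$(d,\sigma)$*, coordinate $(d,\sigma)$ is $\min(x,\sigma)/(d+\sigma-1)$. All other entries are 0.

   The planned actions of a window sum to at most $U=m/\epsilon$ in each coordinate. Let $\gamma=\epsilon^2/(2H+2)$ and $w=\lceil64\gamma^{-2}\ln(2\nu)\rceil$. Choose the real actions by Lemma 2.3, with the planned actions as the teacher's picks. Start this game afresh in each block. The bins and the coloring rules carry over from block to block.

### 2.3 The analysis

**Theorem 2.4.** *Algorithm $A_{\epsilon,m}$ runs in polynomial time for fixed $\epsilon$. There is an integer $D=b^{O(\epsilon^{-10})}$, independent of $m$, such that for all $L$ and $K$,*

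$$A_{\epsilon,m}(L)\ge OPT_K(L)-(12\epsilon+K/m)\,s(L)/B-mD.$$

**Running time.** Only Step 4 needs comment. The start and end coordinates of $S$ and $S^*$ are step functions of $\theta$ with $O(n)$ pieces, so the weights can be stored piece by piece. The score of *Move$(h,h')$* is then $\phi(h)+\psi(h')$, where $\phi$ and $\psi$ are piecewise linear with $O(n)$ integer breakpoints. On each pair of pieces we minimize a linear function subject to integer bounds on $h$, $h'$ and $h'-h$. The feasible polygon has at most six vertices, all integral. The other $H+1$ actions are tried directly.

**Correctness.** Consider the run up to the end of the last complete block. Suppose it contains $\tau$ windows, so that $\tau m\le s(L)/B$. By induction, a bin that is not defective has true level at least its nominal level. Each failure creates one defective bin. Hence

$$A_{\epsilon,m}(L)\ge\#\text{finished bins}-\#\text{failures}. \tag{2.1}$$

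Call it an *output* at $h$ whenever a bin is given a nominal level $h\in(0,B)$. Write $\mathrm{req}_a(\theta)$ and $\mathrm{out}_a(\theta)$ for the numbers of requests and outputs in block $a$ at levels in $[\theta,B)$.

**Lemma 2.5.** *For some staircase with values in $\{1,\dots,B\}$, the number of failures is at most $\sum_a\big(\mathrm{req}_a(\theta_a)-\mathrm{out}_a(\theta_{a+1})\big)$.*

**Proof.** Join each request to all earlier outputs at the same or a higher level. Step 2(b) finds a maximum matching in this graph, as in the up-right matchings of [16, 21]. To see this, take a maximum matching and consider the first request $\rho$ on which it differs from ours. Our rule must give $\rho$ some output $o$, since otherwise none is available in either matching. Give $o$ to $\rho$ in the maximum matching too. If a later request had $o$, give that request the former partner of $\rho$, if any. That partner is early enough and is at least as high as $o$. The matching does not shrink, and it now agrees with ours for longer.

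By the deficiency form of Hall's theorem, the number of failures is $|X|-|N(X)|$ for some set $X$ of requests with neighborhood $N(X)$. Let $\theta_a$ be the lowest level of a request of $X$ in block $a$ or later, or $B$ if there is none. Then $|X|\le\sum_a\mathrm{req}_a(\theta_a)$. Also, $N(X)$ contains every output of block $a$ with level at least $\theta_{a+1}$. ■

The *junctions* of a planned bin are the positive levels at which its planned moves start. Each junction is either the bin's filler or the level at which the previous planned move ends. Let $\mathrm{jct}_a(\theta)$ count the junctions in $[\theta,B)$ of the planned bins of block $a$.

**Observation 2.6.** *For every complete block $a$ and $1\le\theta\le B$,*

$$\mathrm{req}_a(\theta)\le\mathrm{jct}_a(\theta)+\epsilon wm,\qquad \mathrm{out}_a(\theta)\ge\mathrm{jct}_a(\theta)-\epsilon wm.$$

*The number of bins finished in the block is at least the number planned, less $\epsilon wm$.*

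**Proof.** By Lemma 2.3, the real and planned totals differ by at most $e=\gamma wU$ in each coordinate, and $e\ge1$. Coordinate $\mathrm{start}(\theta)$ gives the first inequality. The moves that end in $[\theta,B)$ are counted by $\mathrm{end}(\theta)-\mathrm{end}(B)$, and those that end at $B$ by $\mathrm{end}(B)$.

A planned bin that pours into $(d,\sigma)$ contributes at least 1 to that coordinate. A real bin kept for $(d,\sigma)$ absorbs at most 1, since its truncated sizes total at most $d+\sigma-1$. So for each pair, the number of bins released in the block falls short of the number planned by at most $e+1$. Each of the three total errors is therefore at most $2e+H(e+1)\le(2H+2)e=\epsilon wm$. ■

Let $P\le\tau m$ be the total number of planned bins. By (2.1), Lemma 2.5 and Observation 2.6,

$$A_{\epsilon,m}(L)\ge P-3\epsilon\tau m-\sum_a\big(\mathrm{jct}_a(\theta_a)-\mathrm{jct}_a(\theta_{a+1})\big).$$

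The sum is the number of junctions that the staircase catches.

A fixed value is caught in at most one block, so at most $|G|wm$ of the caught junctions are fillers. Any other junction of a bin with filler $d$, vector $x$ and color $i$ has the form $d+y_{i,l}(x)$. Apply Lemma 2.2 for each $d$, $i$ and $l$, with the staircase shifted by $d$. The number of these junctions that are caught is at most

$$k^2P/R+|G|\,k^2wm\left(24R(18k^2b)^{k^2}\right)^{5R}\le\epsilon\tau m+m\,b^{O(\epsilon^{-10})}.$$

Here we used $k^2R=\epsilon^{-9}$, $w=(b/\epsilon)^{O(1)}$ and $b\ge2$.

Lemma 2.1 gives $P\ge\sum_WOPT(W)-8\epsilon\tau m$, where $W$ ranges over the $\tau$ windows. Each set counted by $OPT_K(L)$ lies inside one of these windows, is open at the end of one, or lies after the last. Thus

$$OPT_K(L)\le\sum_WOPT(W)+\tau K+w(m+1).$$

Combining these bounds proves Theorem 2.4. ■

**Proof of Theorem 1.1.** Divide the list into epochs $L_0,L_1,\dots$. Epoch $i$ runs a fresh copy of $A_{\epsilon,m_i}$ with $m_i=2^im_0$, and it ends when its total size reaches $Bm_iD/\epsilon$. Put $v=s(L)/B$. All epochs but the last are complete, so the epochs that occur satisfy

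$$\sum_im_iD\le2m_0D+4\epsilon v.$$

Fix $K$, and call epoch $i$ *late* if $m_i\ge K/\epsilon$. The other epochs have total size at most $4BKD/\epsilon^2$. At most $K$ sets of the benchmark solution are open when an epoch starts, so

$$OPT_K(L)\le4KD/\epsilon^2+\sum_{i\text{ late}}\big(OPT_K(L_i)+K\big).$$

In a late epoch $K\le m_iD$, and Theorem 2.4 gives at least $OPT_K(L_i)-13\epsilon\,s(L_i)/B-m_iD$ covered bins. In total we cover at least

$$OPT_K(L)-21\epsilon v-4m_0D-4KD/\epsilon^2$$

bins. Apply (1.1), and run the construction with $1/\lceil42/\epsilon\rceil$ in place of $\epsilon$. ■

## 3 Ordering the Items within a Bin

We now prove Lemma 2.2. To see why rotations help, suppose each coordinate of the stream drifts at a constant rate. The rates sum to zero, so as in the cycle lemma [10], some rotation has no rising partial sum. A general stream can change direction on every time scale, and the rotation must be chosen online. Already for $k=2$ the task resembles the online partition of a sequence into monotone subsequences [9].

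Say that a rule has *capacity* $N$ and *budget* $\Lambda$ if it colors every stream of at most $N$ vectors with all loads at most $\Lambda$. Any rule has capacity $\mu$ and budget $\mu$. We shall repeatedly increase the ratio of capacity to budget. Put

$$Y=6k^2b,\qquad Z=(3Y)^{k^2},\qquad Q=12RZ.$$

**Lemma 3.1.** *From a rule with capacity $N$ and budget $\Lambda\ge\mu$, both integers, one can construct a rule with capacity $Q(N+\Lambda/2)$ and budget $\Lambda'=(Q+3Z)\Lambda$.*

**Proof.** The new rule has two phases.

*Phase 1* handles the first $QN$ vectors. For each pair $(i,l)$ we maintain a partition of $[0,2^b)$ into dyadic *cells*, starting with a single cell. An arriving vector $x$ is assigned to the current cell containing $y_{i,l}(x)$. A cell of width greater than 1 is replaced by its two halves as soon as $QN/Y$ vectors have been assigned to it. The halves start with no vectors. (Such subdivisions are standard for data streams; see [14].)

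Each partition undergoes at most $Y$ splits, so at most $3Y$ cells ever appear in it. The *class* of a vector is the tuple of cells to which it is assigned. There are at most $Z$ classes. Cut the vectors of each class, in order of arrival, into *chunks* of $N$, and color each chunk with a fresh copy of the given rule.

Let $\lambda_i$ be the load of color $i$ when the phase ends, or when the stream ends if that is earlier. Let it be attained by the length $l_i$ and the staircase $\theta^i$. Consider a vector of any color, with block number $a$, that was assigned to the cell $[u,u')$ for the pair $(i,l_i)$. Call it *$i$-exposed* if

$$u<\theta^i_a<u'.$$

Let $E_i\le QN$ be the number of $i$-exposed vectors.

**Claim 3.1.1.** $\lambda_i\le\Lambda\,(E_i/N+3Z)\le\Lambda'$.

**Proof of Claim.** Fix a class, and hence a cell $[u,u')$. Since $\theta^i$ is monotone, the $i$-exposed vectors of the class are consecutive in it. If there are $E$ of them, they meet at most $E/N+2$ chunks. Each chunk contributes at most $\Lambda$ to $\lambda_i$.

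A vector of the class whose value is caught but which is not $i$-exposed has $\theta^i_a\le u<\theta^i_{a+1}$. This determines $a$, so there are at most $\mu\le\Lambda$ such vectors. Summing over the classes proves the claim. ■

**Claim 3.1.2.** *At most $QN/2$ vectors are $i$-exposed for every $i$.*

**Proof of Claim.** The map $i\mapsto i+l_i \pmod k$ has a cycle $\Gamma$. Laid end to end, the index ranges of the sums $y_{i,l_i}$ for $i\in\Gamma$ wind around $\{0,\dots,k-1\}$ a whole number of times. All vectors have the same coordinate sum. Therefore

$$\sum_{i\in\Gamma}y_{i,l_i}(x)=C$$

for a constant $C$ that does not depend on $x$.

Let $x$, in block $a$, be $i$-exposed for every $i$. Among its cells for the pairs $(i,l_i)$ with $i\in\Gamma$, choose a widest. Suppose this cell belongs to $i=j$ and has width $\omega$, and charge $x$ to $(j,\omega)$. An integer lies strictly inside the cell, so $\omega\ge2$. For each $i\in\Gamma$, the numbers $\theta^i_a$ and $y_{i,l_i}(x)$ lie in a common cell of width at most $\omega$. Hence

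$$\Big|\sum_{i\in\Gamma}\theta^i_a-C\Big|<k\omega.$$

Suppose two vectors charged to $(j,\omega)$ have block numbers $a\le a'$. Then $\sum_{i\in\Gamma}(\theta^i_{a'}-\theta^i_a)<2k\omega$. Every term is nonnegative, so $\theta^j_{a'}-\theta^j_a<2k\omega$.

The chosen cell of a vector in block $a$ contains $\theta^j_a$. It follows that the vectors charged to $(j,\omega)$ were assigned to at most $2k+1$ cells of width $\omega$ for the pair $(j,l_j)$. Each of these cells receives at most $QN/Y$ vectors. There are at most $kb$ pairs $(j,\omega)$, so the total is at most $kb(2k+1)QN/Y\le QN/2$. ■

If Phase 1 is completed, the two claims give

$$\sum_i(\Lambda'-\lambda_i)\ge\frac\Lambda N\sum_i(QN-E_i)\ge\frac{Q\Lambda}2.$$

*Phase 2* spends this unused budget. It computes the $\lambda_i$ and colors the next $Q\Lambda/2$ vectors in any way that uses color $i$ at most $\Lambda'-\lambda_i$ times. A vector raises only the load of its own color, and by at most 1. Hence all loads remain at most $\Lambda'$. ■

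**Proof of Lemma 2.2.** Lemma 3.1 changes the ratio $\rho=N/\Lambda$ to

$$\left(\rho+\tfrac12\right)\frac{4R}{4R+1},$$

which is at least $\rho+1/5$ when $\rho\le R$. Start from $N=\Lambda=\mu$. After at most $5R$ applications we have a rule with $N\ge R\Lambda$ and $\Lambda\le\mu(2Q)^{5R}$. Restart this rule after every $N$ vectors. Loads are subadditive, so after $t$ vectors each is at most $\lceil t/N\rceil\Lambda\le t/R+\Lambda$.

A copy of a rule is created only when it receives a vector, and each vector reaches at most $5R+1$ copies. Loads can be computed by dynamic programming over the blocks, because it suffices to try for each $\theta_a$ the values that occur and one larger value. The running time is therefore polynomial. ■

## 4 Random Orders and Bin Packing

**Proof of Corollary 1.2.** The first statement follows from Theorem 1.1 with $K=1$ and (1.1).

For the second we may assume $\epsilon<1/8$. Let $p=OPT(L)$, $q=\lceil b^{c(\epsilon)}/\epsilon\rceil$ and $\ell=\lceil\log_2n\rceil+1$. We may assume that $p$ exceeds a large fixed power of $qb/\epsilon$, since otherwise the bound is trivial. As $n<(2p+1)B$, we have $\ell=O(b+\log p)$.

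Rank the items by nonincreasing size. From an optimal solution, delete the sets containing one of the top $\lfloor\epsilon p\rfloor$ items. For each $t=1,2,4,\dots,2^{\ell-1}$, also delete the sets containing more than $t\ell/(\epsilon p)$ of the top $t$ items. At most $2\epsilon p$ sets are deleted. For every $t$, a surviving set has at most $2t\ell/(\epsilon p)$ of the top $t$ items.

Assign the surviving sets independently to $q$ *groups*, choosing each group with probability $(1-2\epsilon)/q$ and no group otherwise. Generate the random order by giving the items independent uniform arrival times, and cut time into $q$ equal *segments*. By Chernoff bounds, all of the following hold except with probability $O(nq)\exp(-\Omega(\epsilon^3p/(q\ell)))\le\epsilon$:

- each group has between $(1-5\epsilon)p/q$ and $p/q$ sets;
- for $\epsilon p<t\le n$, each group has at most $(1-\epsilon)t/q$ of the top $t$ items;
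- for the same $t$, each segment has at least $(1-\epsilon)t/q$ of them.

In that case the items of the $g$th group can be replaced by distinct items of the $g$th segment that are at least as large. So $OPT_K(L)\ge(1-5\epsilon)p$ for $K=\lfloor p/q\rfloor$, and Theorem 1.1 gives $A_\epsilon(L)\ge(1-7\epsilon)p$. Taking expectations completes the proof. ■

**Proof of Theorem 1.3.** We use windows, blocks and epochs as in Section 2. Fillers are not needed, and free space takes the place of level.

*Small items.* Pack the items of size at most $\epsilon^2B$ by Next Fit into containers of size $\lfloor\epsilon B\rfloor$. A container is treated as an item of that size, arriving when it is opened. All items now exceed $\epsilon^2B$, so a bin holds at most $k$ of them and a window has $O(m/\epsilon^2)$.

A closed container is at least a $1-2\epsilon$ fraction full. Take an optimal packing of the original items of a window $W$, which uses $PACK(W)\ge m$ bins. Remove the small items and greedily insert the containers opened during $W$. If a new bin is needed, then all bins but one end up at least a $1-\epsilon$ fraction full. Either way, $PACK(W)+O(\epsilon m)$ bins suffice. The scheme of [11] uses at most $1+\epsilon$ times the optimum plus $O(\epsilon^{-2})$ bins. It therefore finds a plan with $PACK(W)+O(\epsilon m)=O(m)$ bins.

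*Actions.* The nominal value of a bin is now a lower bound on its free space. The only actions for an item of size $x$ are *Move$(h,h')$* with $h\le B$ and $0\le h'\le h-x$. If $h=B$, take a new bin. Otherwise the action is a request, served by the pool bin with the smallest nominal value in $[h,B)$, or by a new bin if it fails. Add the item and set the nominal value to $h'$. No bin overflows, and Lemma 2.5 holds with the same proof.

*Planned actions.* Increase one nominal size in each planned bin so that the total is $B$. Pad with zeros and color the resulting single stream by Lemma 2.2, with $\mu=O(wm)$ and $R=k^2/\epsilon$. Insert the items in the *reverse* of the rotated order. For color $i$, the free space then passes through $B,y_{i,k-1}(x),\dots,y_{i,1}(x),0$. The planned requests and the planned outputs are thus the same multiset of values $y_{i,l}(x)$. Choose the real actions by Lemma 2.3, using the start and end coordinates, $U=O(m/\epsilon^2)$, $\gamma=\epsilon^3$, and the corresponding $w$.

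*Counting bins.* The number of bins used is the number of moves with $h=B$ plus the number of failures. In each block, every coordinate is within $O(\epsilon wm)$ of its planned value. So over the $\tau$ windows in complete blocks, the first number is at most the number of planned bins plus $O(\epsilon\tau m)$. By Lemmas 2.5 and 2.2, the second is at most $O(\epsilon\tau m)+mb^{O(\epsilon^{-10})}$. The remaining $O(wm/\epsilon^2)$ items open at most one bin each. Since $\sum_WPACK(W)\le PACK_K(L)+\tau K$, we use at most

$$PACK_K(L)+(O(\epsilon)+K/m)\,s(L)/B+mD \tag{4.1}$$

bins, for some $D=b^{O(\epsilon^{-10})}$.

Now run the epochs. To those that are not late, apply (4.1) with $K=1$ and the Next Fit bound $PACK_1(L_i)\le2s(L_i)/B+1$. Together they use $O(KD/\epsilon^2)$ bins. For the late epochs, $\sum_i PACK_K(L_i)$ exceeds $PACK_K(L)$ by at most $K\le m_iD$ per epoch. Summing (4.1) over them gives at most $PACK_K(L)+O(\epsilon\,s(L)/B+m_0D)$. Since $s(L)/B\le PACK_K(L)$, rescaling $\epsilon$ completes the proof. ■

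## 5 The Exponent Must Grow

We prove Theorem 1.4 with a random list. The construction nests $J$ levels of the binary-search adversary familiar from the learning of thresholds [17].

**Positions.** Take a complete ordered $M$-ary tree of depth $J$, with $T=M^J$ leaves. Give each node other than the root an independent fair coin with values 0 and 2. The *code* of the $i$th child of a node is a string of $M$ digits: the coins of its $i-1$ elder siblings, then a 1, then zeros. The *position* $y<3^{MJ}$ of a leaf is the concatenation of the codes on its path from the root, read in ternary.

Fix a leaf $u$. The $J$ coins on its path affect neither its own position nor that of any earlier leaf. At the first digit where a later leaf differs from $u$, the leaf $u$ has a 1 and the later leaf has one of these $J$ coins. So if all $J$ coins are 2, every later position is larger than that of $u$. If all are 0, every later position is smaller.

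**Items.** A *large* item with offset $z$ has size $\lceil3B/5\rceil+z$. A *small* item with offset $z$ has size $B-\lceil3B/5\rceil-z$. Offsets will be nonnegative integers below $2\cdot3^{MJ}\le B/20$. Large sizes thus lie in $[0.6B,0.65B]$ and small sizes in $[0.35B,0.4B]$. A large and a small item cover a bin exactly when the offset of the large one is at least that of the small one.

Visit the leaves in order. A leaf at position $y$ produces a *round* of items:

1. first, $r$ large items with offset $2y+1$ and $r$ small items with offset $2y$;
2. then, with probability $1/2$ and independently of everything else, $r$ large items with offset $2y$ and $r$ small items with offset $2y+1$.

Let $p\in[rT,2rT]$ be the number of large items, which equals the number of small items. Each round can be split into covering pairs with at most $2r$ sets open. Give large items weight $3/5$ and small items weight $2/5$. A covered bin either consists of one item of each kind, and has weight 1, or has weight at least $6/5$. Hence $OPT_{2r}(L)=OPT(L)=p$.

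**Proof of Theorem 1.4.** Say that two items are *paired* by the algorithm if they are the first two items of a bin, one is large and one is small, and together they cover it. Let $V$ be the number of items that are never paired. By the weights,

$$A(L)\le(p-V/2)+\tfrac56\cdot V/2=p-V/12.$$

Suppose that $f$ pairs are formed among the first $2r$ items of a round. If the round stops there, $2(r-f)$ of its items are not paired within the round. If it continues, at least $f$ small items with offset $2y+1$ find no partner within the round, and the same number of large items are left over. So in expectation at least $r$ items per round are not paired within their round.

Let $X$ count the items that are alone in their bins at the end of their own round. Every pair that spans two rounds begins with such an item. Therefore

$$E[V]\ge rT-2E[X].$$

A lone large item is never paired if all later positions are larger, and a lone small item is never paired if all later positions are smaller. Given everything that has happened up to the end of the round, each of these events has probability at least $2^{-J}$. Therefore

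$$E[V]\ge2^{-J}E[X].$$

Together these give $E[V]\ge rT/2^{J+2}$, so the expected loss is at least $rT/(48\cdot2^J)$. Some list incurs at least this expected loss, and $p\le2rT$. This proves the statement for covering.

For packing, exchange the offsets $2y$ and $2y+1$ in each round, and call a large and a small item paired if they share a bin. They fit exactly when the offset of the large one is at most that of the small one. Thus $PACK_{2r}(L)=p$, and the bound on $E[V]$ holds with the order of positions reversed. A bin that is not a pair has weight at most $4/5$. The algorithm therefore uses at least $(p-V/2)+\frac54\cdot V/2=p+V/8$ bins, which is more than is needed. ■

The best exponent in Theorem 1.1 thus lies between $\log_2(1/\epsilon)-O(1)$ and $O(\epsilon^{-10})$. We do not know whether it grows logarithmically or polynomially in $1/\epsilon$.
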